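# A short proof of joint distribution identifiability in multi-domain image generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-domain image generation and unpaired image translation both ask for a joint distribution when only its marginals are observed. Xie, Kong, Gong and Zhang (2023) showed that the marginals determine the joint distribution in a content–style model satisfying four assumptions. We give a self-contained proof of about one page. It shows that the change of noise variables between two models with equal marginals is the same in every domain, after which the theorem is a single substitution. We also observe that the fourth assumption, as published, cannot hold when both content and style are present. Our proof does not exploit this. It uses only a special case of that assumption, and we show that the special case can be satisfied.

## 1 Introduction

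A multi-domain generator produces tuples of images with common content, such as one face with several expressions. A translator completes such a tuple from one of its members. When the training images are unpaired, both must infer a joint distribution from its marginals, which is impossible without structural assumptions.

Xie et al. (2023, Theorem 3.2) give a guarantee for a model in which the domain acts on each style coordinate by an increasing function. Their proof identifies the style, identifies the content in four further steps, compares conditional distributions for two domains, and ends with an induction on the number of domains.

We compare the *noise variables* of the true and learned models instead. In each domain $u$, a map $T_u$ converts the true noise into the learned noise that produces the same image. Equal marginals mean that $T_u$ preserves the Gaussian distribution. We show that $T_u$ acts separately on content and style and does not depend on $u$. Relabelling the noise then turns a whole tuple of one model into a tuple of the other.

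The contributions are as follows.

1. We give a short proof of the full theorem (Appendices A and B). It uses change of variables and the chain rule, and invokes no earlier identifiability result.
2. The proof covers both versions of the joint distribution that occur in Xie et al.: independent style noises and a shared style noise.
3. We show that the published domain variability assumption is unsatisfiable whenever there is both content and style. The same proof establishes the theorem under a weaker, satisfiable assumption (Sections 4 and 5).

## 2 Related Work

**Multi-domain generation and translation.** Weight sharing (Liu & Tuzel, 2016) and cycle consistency (Zhu et al., 2017) are common ways of selecting a joint distribution. The model studied here and its four assumptions come from Kong et al. (2022). So does the idea of applying domain variability to preimages of learned content sets. Shrestha & Fu (2025) and Timilsina et al. (2026) keep domain variability and relax other hypotheses. They identify content and style as blocks, which does not by itself determine how styles are paired across domains. Timilsina et al. (2024) note that variability over arbitrary sets may be stringent, and restrict it to a smaller family for linear mixtures. The only earlier proof of the joint distribution theorem that we know is that of Xie et al.

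**Nonlinear ICA.** Comparing each domain with a reference domain to cancel the Jacobian is a device of Hyvärinen & Morioka (2016). Separating coordinates by mixed second derivatives is the method of Hyvärinen et al. (2019), also used by Kong et al. and Xie et al. The first half of Appendix A.1 is this argument, written out in full.

**Counterfactual identifiability.** The classical fact that increasing maps preserve quantiles underlies the identification of monotone causal mechanisms (Nasr-Esfahany et al., 2023). Chen & Du (2025) compare causal models through a single relabelling of their noise, which is also our point of view. Montagna & Locatello (2026) use monotonicity and connectedness much as Example 4.2 does. Proposition 5.2 adapts the rotation counterexamples of Hyvärinen & Pajunen (1999) and Nasr-Esfahany & Kiciman (2023).

## 3 Unsupervised Joint Distribution Learning

We first state the model and the results, and then compare the two proofs.

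### 3.1 Identifiability of the joint distribution

There are $d$ domains and $n=n_c+n_s$ latent coordinates. The content indices are $C=\{1,\dots,n_c\}$ and the style indices are $S=\{n_c+1,\dots,n\}$. We split vectors accordingly, as $z=(z_c,z_s)$, and write $\Phi$ for the standard normal distribution function.

A model $\theta=(f_1,\dots,f_d,g)$ has two parts.

- Each $f_u$ acts coordinate by coordinate, as the identity on $C$ and by continuous strictly increasing functions on $S$. It maps $\mathbb R^n$ onto the latent space, an open box $\mathcal Z=\mathbb R^{n_c}\times\mathcal Z_s$.
- The generator $g:\mathcal Z\to\mathbb R^m$ is continuous and injective. The dimension $m$ may exceed $n$.

Put $G_u=g\circ f_u$. The joint distribution $P_\theta$ is the law of the tuple

$$
x^{(u)}=G_u\big(\epsilon_c,\epsilon_s^{(u)}\big),\qquad u=1,\dots,d. \tag{1}
$$

Here $\epsilon_c\sim\mathcal N(0,I_{n_c})$ is independent of the family of style noises $\epsilon_s^{(u)}\sim\mathcal N(0,I_{n_s})$. The style noises are mutually independent in equation (2) of Xie et al., and all equal in their Appendix F and their implementation. We allow either convention.

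A learned model $\theta'=(\hat f_1,\dots,\hat f_d,\hat g)$ has the same form, dimensions and convention. Hats mark its associated objects. We make explicit the regularity used in Appendix E of Xie et al.: the two generators have the same image, and

$$
h=g^{-1}\circ\hat g:\hat{\mathcal Z}\to\mathcal Z
$$

is a $C^2$ diffeomorphism. The change of noise in domain $u$ is the bijection

$$
T_u=\hat G_u^{-1}\circ G_u=\hat f_u^{-1}\circ h^{-1}\circ f_u. \tag{2}
$$

Let $p_u$ be the density of $f_u(\epsilon)$ for $\epsilon\sim\mathcal N(0,I_n)$. As in the original proof, A1 and A2 below apply to both models. A3 and A4 concern only the true one.

**Lemma 3.1.** *Suppose that $\theta$ and $\theta'$ have the same marginal in every domain, and assume the following.*

- *A1 (Smooth and positive density). Each $p_u$ is positive on $\mathcal Z$, and $\log p_u$ is twice differentiable.*
- *A2 (Conditional independence). Each density factors as $p_u(z)=\prod_i p_{u,i}(z_i)$.*
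- *A3 (Linear independence). Let $w(z_s,u)\in\mathbb R^{2n_s}$ list the derivatives $(\log p_{u,i})'(z_i)$ and $(\log p_{u,i})''(z_i)$ for $i\in S$. For each $z_s$ there are domains $u_0,\dots,u_{2n_s}$ such that the vectors $w(z_s,u_j)-w(z_s,u_0)$, $1\le j\le 2n_s$, are linearly independent.*
- *A4 (Domain variability). Every measurable subset of $\mathcal Z$ that has the same positive probability under all the $p_u$ is of the form $B\times\mathcal Z_s$.*

*Then there are a continuous bijection $a$ of $\mathbb R^{n_c}$ and a signed permutation matrix $Q$ such that*

$$
T_u(\epsilon_c,\epsilon_s)=\big(a(\epsilon_c),\,Q\epsilon_s\big)\qquad\text{for every }u. \tag{3}
$$

These are the assumptions of Xie et al., with A4 written in contrapositive form. Equation (3) includes their conclusions that content is identifiable as a block and style is identifiable component by component.

The proof is in Appendix A. It uses only the following special case of A4.

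- *A4′. The implication in A4 holds for the sets*

$$
A_{k,t}=\{z\in\mathcal Z:(h^{-1})_k(z)<t\},\qquad k\in C,\ t\in\mathbb R. \tag{4}
$$

**Theorem 3.2.** *Assume A1–A3 and A4, or merely A1–A3 and A4′. If $P_{\theta'}(x^{(u)})=P_\theta(x^{(u)})$ for every $u$, then under either convention for the style noises,*

$$
P_{\theta'}(x^{(1)},\dots,x^{(d)})=P_\theta(x^{(1)},\dots,x^{(d)}).
$$

The version with A4 is Theorem 3.2 of Xie et al. The proof is in Appendix B.

### 3.2 Comparison with the original proof

| Step | Xie et al. (Appendices E and F) | This paper |
|---|---|---|
| Style | Second derivatives of an identity containing a log-determinant, then a block Jacobian analysis | The same derivative idea, with the determinant cancelled first |
| Content | Three equivalent statements about points and balls, a contradiction obtained by splitting an integral, and a second block Jacobian analysis | One application of A4 to the sets (4) |
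| Joint distribution | Conditional distributions for two domains, then induction on $d$ | One substitution |

The shorter proof also fills in a step. After their equation (26), Xie et al. assert that the style indeterminacy carries the true translation between two domains to the learned one. This requires monotonicity together with preservation of the distributions, and equation (6) below supplies the argument.

## 4 Examples

The hypotheses A1–A3 and A4′ can be met in every dimension.

**Example 4.1 (Gaussian domains).** Take $d=2n_s+1$, and let $p_1$ be standard Gaussian. For each $i\in S$, add one domain that changes only the mean of $z_i$, to $1$, and one that changes only its variance, to $1/2$. For these two domains, $w(z_s,u)-w(z_s,1)$ vanishes outside the two entries belonging to $i$. In those entries it equals $(1,0)$ and $(-z_i,-1)$, respectively. Thus A1–A3 hold.

Suppose that $h$ is affine. Each set (4) is then a half-space. If its normal vector has a nonzero entry $i\in S$, shifting the mean of $z_i$ changes its probability. Otherwise it has the form $B\times\mathcal Z_s$. Hence A4′ holds.

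**Example 4.2 (At most one content coordinate).** If $n_c\le1$, then A1–A3 and equal marginals imply A4′, with no further restriction on $h$.

There is nothing to check for $n_c=0$. For $n_c=1$, put $b=(h^{-1})_1$. Appendix A.1 uses only A1–A3 and equal marginals, and it shows that the learned style is a bijective function of $z_s$ alone. Since the Jacobian of $h^{-1}$ is invertible, $\partial_1b$ never vanishes, so it has a constant sign $\sigma$.

Under $p_1$, the variable $b(z)$ is standard normal and independent of the learned style, hence of $z_s$. For almost every $z_s$, the strictly increasing map $\sigma b(\cdot,z_s)$ therefore preserves $\mathcal N(0,1)$, and so is the identity by (6). Continuity gives $b(z)=\sigma z_1$ everywhere, which implies A4′.

## 5 Limitation and Future Work

The distinction between A4 and A4′ matters because of the following fact, which we have not seen recorded.

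**Proposition 5.1.** *If $n_c,n_s\ge1$, no model of the form (1) satisfies A4.*

*Proof.* Choose $r$ in the open interval of values of $z_n$, and let $A=\{z:z_1(z_n-r)>0\}$. In every domain, $z_1$ is standard normal and independent of $z_n$, and $z_n\ne r$ almost surely. So $A$ has probability $1/2$ in every domain. It is not of the form $B\times\mathcal Z_s$, even up to a null set. ∎

The published theorem is thus vacuously true in these dimensions, whereas the version with A4′ is not. However, A4′ is a condition on the *pair* of models. Given equal marginals, it is equivalent to the learned content not depending on the true style. Some restriction on the learned model is unavoidable.

**Proposition 5.2.** *Let $n_c\ge2$ and $n_s\ge1$. For every $\theta$ satisfying A1–A3, there is a $\theta'$ satisfying A1–A3 with the same marginals and a different joint distribution, under either convention.*

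*Proof.* Let $R(z_s)$ rotate the first two content coordinates through the angle $\arctan z_n$. Set $\hat f_u=f_u$ and $\hat g(z_c,z_s)=g(R(z_s)z_c,z_s)$. Conditionally on $z_s$, the rotation preserves the Gaussian content, so the marginals agree.

By A3, the law of $z_n$ in some domain $u$ differs from its law in domain $1$. The two rotation angles therefore differ with positive probability, however the styles are coupled. It follows that under $\theta'$, the content parts of $g^{-1}(x^{(1)})$ and $g^{-1}(x^{(u)})$ differ with positive probability. Under $\theta$ they always agree. ∎

A natural next step is to find expressive classes of generators within which A4′ holds automatically.

## A Proof of the identifiability of the latent variables

We prove Lemma 3.1. Equality of the marginals says that $h$ carries $\hat p_u$ to $p_u$. Equivalently, $T_u$ and its inverse preserve $\mathcal N(0,I_n)$.

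### A.1 The style

By change of variables and continuity, $\hat p_u(y)=p_u(h(y))\,|\det J_h(y)|$ for every $y\in\hat{\mathcal Z}$. Divide by the same identity for $u=1$. The determinant and the content densities cancel. Taking logarithms and stacking the $d$ equations gives

$$
\sum_{i\in S}\ell_i(h_i(y))=\sum_{k\in S}\hat\ell_k(y_k),
\qquad\text{where}\quad
\ell_i(t)=\Big(\log\frac{p_{u,i}(t)}{p_{1,i}(t)}\Big)_{u=1}^d\in\mathbb R^d. \tag{5}
$$

Each term on the right depends on a single style coordinate. Differentiating therefore gives

$$
\begin{aligned}
\sum_{i\in S}\ell_i'(h_i)\,\partial_kh_i&=0 &&(k\in C),\\
\sum_{i\in S}\big[\ell_i''(h_i)\,\partial_kh_i\,\partial_lh_i+\ell_i'(h_i)\,\partial_k\partial_lh_i\big]&=0 &&(k\ne l).
\end{aligned}
$$

The $2n_s$ vectors $\ell_i'(z_i),\ell_i''(z_i)$ are the columns of the matrix with rows $w(z_s,u)-w(z_s,1)$. This matrix has rank $2n_s$ by A3, so they are linearly independent. Hence, for each $i\in S$, we have $\partial_kh_i=0$ for $k\in C$ and $\partial_kh_i\,\partial_lh_i=0$ for $k\ne l$.

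Thus $\nabla h_i$ always lies on a style coordinate axis. It is continuous and never zero, and $\hat{\mathcal Z}$ is connected, so it stays on one open half-axis. Since $\hat{\mathcal Z}$ is a box, there are an index $\pi(i)\in S$ and a sign $\sigma_i$ such that $\sigma_ih_i$ is a strictly increasing function of $y_{\pi(i)}$ alone. The rows of $J_h$ are independent, so $\pi$ is a permutation of $S$.

The maps $f_u^{-1}$ and $\hat f_u$ are increasing in each coordinate. By (2), the $i$th coordinate of $T_u^{-1}(\eta)$ is therefore $\sigma_i\psi(\eta_{\pi(i)})$ for some strictly increasing $\psi$. Since $T_u^{-1}$ preserves $\mathcal N(0,I_n)$, the map $\psi$ preserves $\mathcal N(0,1)$. For $\xi\sim\mathcal N(0,1)$ and every $t$,

$$
\Phi(\psi(t))=\Pr[\psi(\xi)\le\psi(t)]=\Pr[\xi\le t]=\Phi(t), \tag{6}
$$

so $\psi$ is the identity. Consequently $(T_u\epsilon)_{\pi(i)}=\sigma_i\epsilon_i$. Since $\pi$ and the signs depend only on $h$, this is the style part of (3), with the same $Q$ for every $u$.

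### A.2 The content

Each learned content coordinate is standard normal in every domain. The set $A_{k,t}$ in (4) thus has probability $\Phi(t)>0$ under every $p_u$. By A4, or just A4′, membership in it does not depend on $z_s$.

This holds for all $k\in C$ and all $t$, so the content part of $h^{-1}(z)$ is a continuous function $a(z_c)$. The maps $f_u$ and $\hat f_u$ fix the content coordinates, which gives the content part of (3). Finally, $a$ is bijective because $T_u$ is. ∎

## B Proof of the identifiability of the joint distribution

We prove Theorem 3.2. By (2) and (3), the true tuple is

$$
\Big(G_u\big(\epsilon_c,\epsilon_s^{(u)}\big)\Big)_{u=1}^d
=\Big(\hat G_u\big(a(\epsilon_c),\,Q\epsilon_s^{(u)}\big)\Big)_{u=1}^d .
$$

The variables $a(\epsilon_c)$ and $Q\epsilon_s^{(u)}$ are standard Gaussian, because $T_u$ preserves $\mathcal N(0,I_n)$. The new content noise is independent of the family of new style noises. The new style noises are mutually independent if the old ones were, and all equal if the old ones were. So the right side is a tuple (1) of the learned model, and $P_\theta=P_{\theta'}$. ∎
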